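# A Capacity Formula for Parameter Learning in Discretized Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to exactly learn a uniform mixture of $k$ distributions whose parameters lie on a grid, with repetitions allowed. For location mixtures in fixed dimension with any light-tailed noise, the answer is the signal-to-noise ratio at which an explicit channel capacity reaches $\log k$. This gives the leading constant in the exponent, and the same law governs Poisson, binomial, negative binomial and chi-squared mixtures. For example, Poisson mixtures with integer rates at most $N$ have sample complexity $\exp((1+o(1))(3\pi\sqrt N\log k)^{2/3})$ when $\log N\ll\log k\ll N$. We also treat unbounded dimension. For $k$ Gaussians with covariance $s^2I$ and means in $\mathbb Z^d$, the sample complexity is $k^{(\pi^2/6+o(1))s^2/\log s}$ when $s\to\infty$, $\log k\gg\log^2 s$ and $\log k\le d\le 2^k$. It is attained in time polynomial in the size of the sample.

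## 1 Introduction

Recovering the parameters of a mixture can be much harder than estimating its density. For Gaussian location mixtures, density estimation is possible in polynomial time (Do and Dao, 2026). Parameter estimation for Gaussian mixtures can need a number of samples exponential in the number $k$ of components (Moitra and Valiant, 2010). For spherical Gaussians it needs superpolynomially many at separation $o(\sqrt{\log k})$ (Regev and Vijayaraghavan, 2017), although less separation suffices in low dimension (Qiao et al., 2022).

Krishnamurthy, Mazumdar, McGregor and Pal (2020), henceforth KMMP, found that discretizing the parameters changes this tradeoff. Let $s$ be the standard deviation of a component, measured in grid steps. Using Littlewood polynomials, they learned univariate Gaussian, Poisson, binomial, negative binomial and chi-squared mixtures with distinct parameters from $\mathrm{poly}(k)\exp(O(s^{2/3}))$ samples. They observed that their binomial bound is optimal, and asked whether the other families are equally hard.

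In this paper we identify the quantity that governs such problems. It is the Shannon capacity of a linear channel whose frequency response is determined by the component distribution. The characterization applies to general noise and to multivariate mixtures, and it is sharp enough to compare families at the level of the leading constant in the exponent.

### 1.1 Overview of results

Table 1 summarizes the results. Parameters may repeat unless stated otherwise, so the model includes every mixture whose weights are multiples of $1/k$.

| Distribution | Dimension | Logarithm of sample complexity | Approach |
|---|---|---|---|
| Any noise with exponential tails | fixed $d$ | $\sim\log T(k)$, see (1) | Capacity |
| Gaussian, Poisson, binomial, negative binomial, $\chi^2$ | $1$ | $\sim(3\pi s\log k)^{2/3}$ | Capacity |
| Same five families | fixed $d$ | $\sim\big((d+2)(2\pi s)^d\log k/\omega_d\big)^{2/(d+2)}$ | Capacity |
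| Same, distinct parameters | fixed $d$ | $\Theta(s^{2d/(d+2)})$ | Capacity, Littlewood polynomials |
| Logistic with scale $s$ | $1$ | $\sim\pi\sqrt{8s\log k}$ | Capacity |
| Gaussian, distinct means or not | $d\ge\log k$ | $\sim\frac{\pi^2}{6}\cdot\frac{s^2}{\log s}\cdot\log k$ | Isolation |

*Table 1: Each entry is both an upper and a lower bound. Here $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. The parameter ranges are given with the statements.*

The five families are therefore equally hard, which answers the question of KMMP for all the families that they treat analytically. The second row also shows that the cost of non-uniform weights is not polynomial in their precision, contrary to a remark in their Section 2.4.

The last row gives a polynomial-time algorithm for every constant $s$, whereas constant Euclidean separation alone requires superpolynomially many samples. The closest earlier result is the polynomial-time algorithm of De, Saks and Tang (2016) for noisy population recovery on $\{0,1\}^d$. Our contribution in this setting is the asymptotically exact exponent on the unbounded grid.

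Some cases remain open. For distinct parameters in fixed dimension we find the order of the exponent but not its constant. Our lower bounds need $k$ to be large enough in terms of $s$. We do not treat off-grid parameters or mixtures with discretized success probabilities.

### 1.2 Our techniques

The bound of Borwein and Erdélyi (1997) used by KMMP finds one frequency at which two mixtures differ. We use all frequencies together, through the fact that a nonzero integer polynomial has Mahler measure at least one. The resulting algorithm visits grid points in lexicographic order, estimates one multiplicity, rounds it, and subtracts its contribution. This is the nearest-plane method of Babai (1986), known in communications as decision-feedback equalization. Its connection with Szegő's formula and channel capacity is classical (Salz, 1973; Cioffi et al., 1995; see Helson and Lowdenslager, 1958, for several variables).

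To show that the algorithm is optimal in the worst case, we use the pigeonhole principle, as in classical constructions of small integer polynomials (see Borwein, Erdélyi and Kós, 1999). We count the pigeonholes with a determinant, and the same capacity integral bounds that determinant.

In high dimension we recover one coordinate at a time, following Dvir et al. (2012). We single out a component by a few of its coordinates, following Wigderson and Yehudayoff (2012). The sharp exponent comes from choosing, in each such coordinate, a value that is both rare and nearly the smallest.

## 2 Learning Mixtures via Capacity

The argument in this section has three steps.

1. We attach to a family a function $w$ that measures how well each frequency can be estimated.
2. We show that rounding succeeds once the capacity of $w$ exceeds $\log k$.
3. We show that slightly below this point two different mixtures are indistinguishable.

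Let $(P_v)_{v\in\Theta}$ be a known family with $\Theta\subseteq\mathbb Z^d$, and write $\mathbb E_v$ for expectation under $P_v$. A *$k$-mixture* is $\mathcal M_a=\frac1k\sum_v a_vP_v$, where the $a_v$ are nonnegative integers with sum $k$. Let $n^*(k)$ be the least number of samples from which some estimator recovers every such $a$ with probability at least $2/3$. Define $n^*_{\rm dist}(k)\le n^*(k)$ in the same way for $a_v\in\{0,1\}$.

Logarithms are natural, and $\mathbb E_\theta$ denotes the average over $\theta\in[-\pi,\pi]^d$. For finitely supported $c$ put $\hat c(\theta)=\sum_u c_ue^{i\theta\cdot u}$. For an even function $w$ with values in $[0,1]$ that is not almost everywhere zero, define $\Gamma_w$, $\mathcal C_w$ and $T_w$ by

$$
\Gamma_w(u,v)=\mathbb E_\theta\big[w(\theta)e^{i\theta\cdot(u-v)}\big],\qquad 
\mathcal C_w(t)=\tfrac12\,\mathbb E_\theta\log(1+tw(\theta)),\qquad 
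\mathcal C_w(T_w(q))=\log q. \tag{1}
$$

Thus $\mathcal C_w(t)$ is the white-input capacity of a Gaussian channel with power response $w$ and signal-to-noise ratio $t$. We have $T_w(q)\ge q^2-1$, and $c^\top\Gamma_wc=\mathbb E_\theta[w|\hat c|^2]$ for real $c$.

**Theorem 1 (Learning location mixtures).** *Let $Z$ be any random vector in $\mathbb R^d$, and let $P_v$ be the law of $v+Z$ for $v\in\mathbb Z^d$. Put*
$$w(\theta)=\mathbb E\,\big|\,\mathbb E[e^{i\theta\cdot Z}\mid Z \bmod \mathbb Z^d]\,\big|^2,\qquad T=T_w.$$
*Let $\rho(\delta)$ be the least positive integer $\rho$ with $\Pr[\|Z\|_\infty>\rho]\le\delta$. Then*
$$n^*(k)=O\big(T(8k)\,(\log (2k)+d\log (2\rho(1/2)))\big).$$
*Conversely, for $q\ge2$ let $\Lambda=\big(25d\,\rho(1/(10T(q)))\log (8q)\big)^d$. If $k\ge2q\Lambda$, then*
$$n^*(k)\ge T(q)/(1000\Lambda).$$

**Corollary 2 (Capacity formula).** *Fix $d$. Suppose $\Pr[\|Z\|_\infty>sx]\le2e^{-x}$ for all $x>0$, where $s\ge2$. If $\log k/\log s\to\infty$, then, uniformly over such $Z$,*
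$$\log n^*(k)=(1+o(1))\log T(k).$$

The next two theorems concern two kinds of family. The *Gaussian family* is $P_v=\mathcal N(v,s^2I)$ for $v\in\mathbb Z^d$. Variance $\sigma^2$ and grid spacing $\epsilon$ correspond to $s=\sigma/\epsilon$.

A *sum family* is given by a fixed random variable $\xi$ with mean $\mu>0$, variance $\tau^2>0$, and a moment generating function that is finite near $0$. We require that $\xi$ be integer valued with span one, or that its characteristic function decay at least polynomially. For $v\in\{0,\dots,N\}^d$, the coordinates of $P_v$ are independent, and coordinate $j$ is a sum of $v_j$ independent copies of $\xi$. We put $s=\tau\sqrt N/\mu$. In the parametrization of KMMP, the Poisson, binomial, negative binomial and chi-squared families are sum families with $s^2=N$, $N(1-p)/p$, $N/p$ and $2N$, respectively.

**Theorem 3 (Learning Gaussian and sum mixtures).** *Fix $d$ and consider the Gaussian family or a sum family. If $s\to\infty$, $\log k/\log s\to\infty$ and $\log k=o(s^2)$, then*
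$$\log n^*(k)=(1+o(1))\left(\frac{(d+2)(2\pi s)^d\log k}{\omega_d}\right)^{2/(d+2)}.$$

**Theorem 4 (Learning distinct parameters).** *For the same families, fixed $d$ and large $s$,*
$$n^*_{\rm dist}(k)\le k^{O(1)}\exp\big(O(s^{2d/(d+2)})\big).$$
*Moreover, there is a constant $C$ such that $n^*_{\rm dist}(k)\ge\exp(\Omega(s^{2d/(d+2)}))$ whenever $k\ge Cs^{2d(d+1)/(d+2)}$ and, for a sum family, $k\le N^d/2$.*

In these two theorems and their proofs, constants may depend on $d$ and $\xi$.

### 2.1 Mahler Measure and Parameter Learning

We start with a classical inequality.

**Lemma 5.** *If $c\ne0$ is finitely supported on $\mathbb Z^d$ and $v$ is the lexicographically first point of its support, then $\mathbb E_\theta\log|\hat c|\ge\log|c_v|$.*

*Proof.* Fix $\theta_2,\dots,\theta_d$. Then $e^{-iv_1\theta_1}\hat c$ is a polynomial in $e^{i\theta_1}$ whose constant term is the transform of the slice $\{u_1=v_1\}$ of $c$. By Jensen's formula, the average of $\log|\hat c|$ over $\theta_1$ is at least the log-modulus of that term. Now use induction on $d$. ∎

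Say that a family *admits* $w$ if, for every finitely supported real vector $x$, there is a real function $g_x$ with
$$\mathbb E_vg_x=(\Gamma_wx)_v\quad\text{and}\quad\mathbb E_vg_x^2\le x^\top\Gamma_wx\qquad\text{for all }v\in\Theta.$$
We estimate expectations by the median of means. If $\mathbb Eg^2\le\sigma^2$, this estimates $\mathbb Eg$ to within $\gamma$, with probability $1-\delta$, from $O((1+\sigma^2/\gamma^2)\log(1/\delta))$ samples.

**Lemma 6.** *Suppose the family admits $w$, and a known finite set $V\subseteq\Theta$ contains the support of $a$. Then $O(T_w(8k)\log(2|V|))$ samples suffice to recover $a$ with probability $0.9$.*

*Proof.* Let $t=T_w(8k)$. For $v\in V$, let $V_v$ be the set of points of $V$ that are lexicographically at least $v$. Let $A$ be the restriction of $I+t\Gamma_w$ to $V_v$. If $c\in\mathbb R^{V_v}$ has $c_v=1$, then Jensen's inequality and Lemma 5 give
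$$c^\top Ac=\mathbb E_\theta\big[|\hat c|^2(1+tw)\big]\ge\exp\big(2\,\mathbb E_\theta\log|\hat c|+2\,\mathcal C_w(t)\big)\ge64k^2.$$
The minimum over such $c$ equals $1/(A^{-1})_{vv}$. Hence $x=A^{-1}e_v$ satisfies
$$\|x\|_2^2+t\,x^\top\Gamma_wx=x^\top Ax=(A^{-1})_{vv}\le1/(64k^2).$$

Let $g=tg_x$. For $u\in V_v$ we have $\mathbb E_ug=\mathbf 1[u=v]-x_u$. Therefore
$$\mathbb E_{\mathcal M_a}g-\sum_{u\in V\setminus V_v}\frac{a_u}k\,\mathbb E_ug=\frac{a_v}k-\sum_{u\in V_v}\frac{a_u}kx_u.$$
The last sum has absolute value at most $\|x\|_2\le1/(8k)$. Also $\mathbb E_{\mathcal M_a}g^2\le t/(64k^2)$. So $O(t\log(2|V|))$ samples estimate all $|V|$ of these expectations to within $1/(4k)$, with probability $0.9$.

Now visit $V$ in lexicographic order. When we reach $v$, the sum over $V\setminus V_v$ is known exactly. We thus obtain $a_v$ to within $3/8$, and we round. ∎

Given routines for $\Gamma_w$ and $g_x$, this procedure uses a number of arithmetic operations polynomial in $|V|$ and the sample size.

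### 2.2 Determinants and Indistinguishable Mixtures

For densities $p,p'$ let $\Delta(p,p')=\int(p-p')^2/(p+p')$. This quantity is at most $\|p-p'\|_1$ and at least $\int(\sqrt p-\sqrt{p'})^2$. By subadditivity of the squared Hellinger distance,
$$\|p^{\otimes n}-p'^{\otimes n}\|_{\rm TV}\le\sqrt{n\,\Delta(p,p')}. \tag{2}$$
Success probability $2/3$ under both hypotheses requires total variation at least $1/3$. Hence two different $k$-mixtures at distance $\Delta$ give $n^*(k)\ge1/(9\Delta)$.

**Lemma 7.** *Let $\Gamma$ be a real positive semidefinite $K\times K$ matrix, let $H\ge1$ be an integer, and let $t>0$. Suppose*
$$\tfrac12\log\det(I+3t\Gamma)+\log(HK+1)<K\log(H+1).$$
*Then there is a nonzero $c\in\mathbb Z^K$ with $\|c\|_\infty\le H$, $\sum_uc_u=0$ and $c^\top\Gamma c\le4H^2K^2/t$.*

*Proof.* Let $(\lambda_j,z_j)$ be orthonormal eigenpairs of $\Gamma$. For $b\in\{0,\dots,H\}^K$, the number $\sqrt{\lambda_j}\langle z_j,b\rangle$ lies in a fixed interval of length $2H\sqrt{K\lambda_j}$. Cut this interval into $\max(1,\lceil\sqrt{t\lambda_j}\rceil)$ pieces of length at most $2H\sqrt{K/t}$. There are at most $\sqrt{1+3t\lambda_j}$ pieces, because $(m+1)^2\le1+3m^2$ for $m\ge1$.

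By hypothesis, two different vectors $b$ have the same coordinate sum and fall in the same piece for every $j$. Take $c$ to be their difference. ∎

The next lemma is a non-asymptotic form of one half of Szegő's limit theorem.

**Lemma 8.** *If $w\geq 0$ is a trigonometric polynomial of degree at most $r$ in each variable and $W=\{1,\dots,R\}^d$, then*
$$\tfrac12\log\det(I+t\Gamma_w|_W)\le(R+r)^d\,\mathcal C_w(t).$$

*Proof.* Put $Q=R+r$ and $\theta_j=\theta+2\pi j/Q$ for $j\in\mathbb Z_Q^d$. On $\{1,\dots,Q\}^d$ define
$$A_\theta(u,v)=Q^{-d}\sum_j(1+tw(\theta_j))\,e^{i\theta_j\cdot(u-v)}.$$
This Hermitian matrix has eigenvalues $1+tw(\theta_j)\ge1$. For $u,v\in W$ the summand has degree less than $Q$ in each variable, so its grid average equals its integral. Thus $I+t\Gamma_w|_W$ is a principal submatrix of $A_\theta$.

Since $A_\theta\succeq I$, the corresponding Schur complement is also $\succeq I$. Hence $\log\det(I+t\Gamma_w|_W)\le\sum_j\log(1+tw(\theta_j))$. Average over $\theta$. ∎

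### 2.3 Location Mixtures

*Proof of Theorem 1.* Write $Z=U+Y$ with $U\in\mathbb Z^d$ and $Y\in[0,1)^d$, and let $p_y(u)=\Pr[U=u\mid Y=y]$. Then $w=\mathbb E|\hat p_Y|^2$. We identify a sample from $P_v$ with the pair $(y,z)=(Y,v+U)$.

**Upper bound.** Put $g_x(y,z)=(p_y*x)(z)$. By Parseval's identity and $p_y\le1$,
$$\mathbb E_vg_x=\mathbb E\sum_zp_Y(z-v)(p_Y*x)(z)=(\Gamma_wx)_v,\qquad 
\mathbb E_vg_x^2\le\mathbb E\sum_z(p_Y*x)(z)^2=x^\top\Gamma_wx.$$
So the family admits $w$.

Draw a preliminary batch of $O(k\log(2k))$ samples. Let $V$ consist of the grid points within $\ell_\infty$-distance $\rho(1/2)$ of one of them. Each sample puts a given support point into $V$ with probability at least $1/(2k)$, so $V$ contains the support with probability $0.9$. Apply Lemma 6 with fresh samples.

**Lower bound.** Put $\delta=1/(10T(q))\le1/30$, $\rho=\rho(\delta)$ and $t=T(q)/15$. Condition the noise on $\|U\|_\infty\le\rho$, and mark the conditioned objects with a tilde. This changes each mixture by at most $\delta$ in total variation.

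We first compare $\tilde w$ with $w$. With $m(y)=\sum_{\|u\|_\infty\le\rho}p_y(u)$,
$$\tilde w(\theta)\le\frac1{1-\delta}\,\mathbb E\left[\frac{\big|\sum_{\|u\|_\infty\le\rho}p_Y(u)e^{i\theta\cdot u}\big|^2}{m(Y)}\right].$$
If $m\ge1/2$, the fraction is at most $2(|\hat p_Y|+1-m)^2\le4|\hat p_Y|^2+2(1-m)$. Otherwise it is at most $m\le1-m$. Since $\mathbb E[1-m(Y)]\le\delta$, we get $\tilde w\le5(w+\delta)$. Hence $1+3t\tilde w\le1.1(1+T(q)w)$, and $\mathcal C_{\tilde w}(3t)\le\log q+0.05$.

Let $R=\lceil20d\rho\log(8q)\rceil$, $W=\{1,\dots,R\}^d$, $K=R^d$ and $H=\lfloor2q\rfloor$. The degree of $\tilde w$ is at most $2\rho$, and $(1+2\rho/R)^d\le1+1/(5\log(8q))$. Lemma 8 therefore gives
$$\frac1{2K}\log\det(I+3t\Gamma_{\tilde w}|_W)\le\log q+0.25.$$
Also $K^{-1}\log(HK+1)\le0.15$, while $\log(H+1)>\log q+0.69$. So Lemma 7 applies and supplies a vector $c$ on $W$.

Let $W^+$ be the set of grid points within $\ell_\infty$-distance $2\rho$ of $W$. Then $H|W^+|\le2q\Lambda\le k$, so there is a $k$-mixture $a$ with $a\ge H$ on $W^+$. The vector $a+c$ defines a different $k$-mixture. Wherever $\tilde p_y*c\ne0$ we have $\tilde p_y*a\ge H$. Consequently
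$$\Delta(\tilde{\mathcal M}_a,\tilde{\mathcal M}_{a+c})\le\frac{c^\top\Gamma_{\tilde w}c}{kH}\le\frac{4HK^2}{kt}\le\frac{4K}{t}\le\frac{60\Lambda}{T(q)}.$$
If $n\le T(q)/(1000\Lambda)$, then by (2) the laws of $n$ samples from the unconditioned mixtures are within total variation $1/4+2n\delta<1/3$. ∎

Corollary 2 and the logistic row of Table 1 are derived in Section 4.

### 2.4 Gaussian and Sum Mixtures

Sum families are not translation invariant, but the following properties suffice for the same argument. The functions $G_\theta$ generalize those of KMMP. For the Gaussian family put $N=\lceil s^2\rceil$ and $\mu=1$. We write $f_v$ for the density or mass function of $P_v$, and $\phi_v$ for its characteristic function.

**Lemma 9.** *Let $d=1$ and $\eta\in(0,1)$. There are $\theta_0,c_0>0$ such that the following hold for large $N$. In (b)–(d), $v\in[(1-\eta/2)N,N]$.*

*(a) For $|\theta|\le\theta_0$ there is $G_\theta$ with $\mathbb E_vG_\theta=e^{i\theta v}$ and $\mathbb E_v|G_\theta|^2\le e^{(1+\eta)s^2\theta^2}$ for all $v\in\Theta$.*

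*(b) $P_v(|X-\mu v|>\mu\rho)\le2e^{-c_0\rho^2/N}$ for $0\le\rho\le N$.*

*(c) $f_v(x)\ge c_0/\sqrt N$ if $|x-\mu v|\le\mu$, where $x\in\mathbb Z$ in the integer-valued case.*

*(d) $|\phi_v(\theta)|^2\le e^{-(1-\eta)\mu^2s^2\theta^2}$ for $|\theta|\le\theta_0$. For each integer $\ell\ge1$, the sum of $|\phi_v(\theta)|^2$ over $\theta\in(2\pi/\ell)\mathbb Z$ with $|\theta|>\theta_0$ is at most $\ell e^{-c_0N}$. In the integer-valued case this sum is restricted to $(-\pi,\pi]$.*

The calculations are in Section 4. The capacity of these families at $t=e^L$ is approximately
$$\Phi(L):=\frac1{2(2\pi)^d}\int_{\mathbb R^d}(L-s^2|\theta|^2)_+\,d\theta=\frac{\omega_dL^{1+d/2}}{(d+2)(2\pi s)^d}.$$

**Lemma 10.** *Fix $\gamma\in(0,1)$. Let $s\to\infty$, $L/\log s\to\infty$ and $L=o(s^2)$. Let $H$ be an integer with $\Phi(L)\le(1-\gamma)\log(H+1)$. For large $s$ there are a set $W^+\subseteq\Theta$ of size $O((s^2L)^{d/2})$ and a nonzero integer vector $c$ on $W^+$, with $\|c\|_\infty\le H$ and $\sum_vc_v=0$, such that $\sum_vc_vf_v=h_1+h_2$, where*
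$$\int\frac{h_1^2}{\sum_{v\in W^+}f_v}\le H^2s^{O(1)}e^{-L},\qquad\|h_2\|_1\le Hs^{O(1)}e^{-L}.$$

*Proof.* Fix $\eta$ small in terms of $\gamma$ and $d$. Put $t=e^L$, $\rho=\lceil\sqrt{NL/c_0}\rceil$, $R=\lceil\rho/\eta\rceil=o(N)$ and $N_0=N-R-2\rho$. Let $W=\{N_0+1,\dots,N_0+R\}^d$ and $K=R^d$. Let $W^+$ be the set of grid points within $\ell_\infty$-distance $2\rho$ of $W$.

Take a half-open cube $B\supseteq[\mu(N_0-\rho),\mu(N_0+R+\rho)]^d$ with integer corners and side $\ell=\mu(R+2\rho)+O(1)$. By (b), $P_v(B^c)\le2d/t$ for $v\in W$. By (c), $\sum_{v\in W^+}f_v\ge s^{-O(1)}$ on $B$.

Let $f_v^\circ$ be the density on $B$ of a sample from $P_v$ reduced modulo $\ell$. For $u,v\in W$ put
$$\Gamma(u,v)=\int_Bf_u^\circ f_v^\circ=\ell^{-d}\sum_{\theta\in(2\pi/\ell)\mathbb Z^d}\phi_u(\theta)\overline{\phi_v(\theta)},$$
with frequencies taken modulo $2\pi$ in the integer-valued case. For $A\succeq I$ we have $\det(A+zz^*)\le(1+\|z\|^2)\det A$. Adding one frequency at a time and using $K\ell^{-d}\le\mu^{-d}$, we get
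$$\log\det(I+3t\Gamma)\le\sum_\theta\log\Big(1+3t\mu^{-d}\max_{v\in W}|\phi_v(\theta)|^2\Big).$$

By (d) and $L=o(N)$, the terms with $\|\theta\|_\infty>\theta_0$ sum to $o(1)$. In the other terms, use the Gaussian bound in (d) and substitute $\theta=\sqrt L\zeta/s$. After division by $L$, the bound on the summand converges uniformly to $(1-(1-\eta)\mu^2|\zeta|^2)_+$ and has Gaussian tails. The mesh in $\zeta$ tends to zero. Therefore
$$\tfrac12\log\det(I+3t\Gamma)\le(1+o(1))(\ell/\mu)^d(1-\eta)^{-d/2}\Phi(L)\le(1+O(\eta))K\Phi(L).$$

Since $\log(HK+1)=o(K\log(H+1))$, Lemma 7 supplies $c$. Let $h_1=\sum_vc_vf_v^\circ$ on $B$ and $h_1=0$ elsewhere. Then $\int h_1^2=c^\top\Gamma c\le4H^2K^2/t$. The remainder satisfies $\|h_2\|_1\le2\sum_v|c_v|P_v(B^c)\le4dHK/t$. ∎

*Proof of Theorem 3.* The claimed value is the solution $L^*$ of $\Phi(L^*)=\log k$. It satisfies $L^*=o(s^2)$ and $L^*/\log s\to\infty$.

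For the upper bound, let $w(\theta)=e^{-(1+\eta)s^2|\theta|^2}$ for $\|\theta\|_\infty\le\theta_0$, and $w=0$ elsewhere. Extend $G_\theta$ to $d$ dimensions by taking products, and put $g_x=\operatorname{Re}\mathbb E_\theta[w\,\overline{\hat x}\,G_\theta]$. Then $\mathbb E_vg_x=(\Gamma_wx)_v$. By the inequalities of Minkowski and Cauchy–Schwarz,
$$\mathbb E_vg_x^2\le\big(\mathbb E_\theta[\sqrt w\,|\hat x|]\big)^2\le x^\top\Gamma_wx.$$
So the family admits $w$. For $L=o(s^2)$ we have $\mathcal C_w(e^L)\ge(1+\eta)^{-d/2}\Phi(L)$. Apply Lemma 6, with $V=\Theta$ for a sum family and $V$ as in Section 2.3 for Gaussians. This gives $\log n^*(k)\le(1+O(\eta)+o(1))L^*$.

For the lower bound, choose $L$ with $\Phi(L)=(1-2\gamma)\log k$, and let $H=\lfloor k^{1-\gamma}\rfloor$. Apply Lemma 10. Since $|W^+|=k^{o(1)}$, there is a $k$-mixture $a$ with $a\ge H$ on $W^+$. Splitting the integral according to whether $|h_2|\le|h_1|$ gives
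$$\Delta(\mathcal M_a,\mathcal M_{a+c})\le\frac4{kH}\int\frac{h_1^2}{\sum_{v\in W^+}f_v}+\frac2k\|h_2\|_1\le s^{O(1)}e^{-L}.$$
Thus $\log n^*(k)\ge(1-O(\gamma)-o(1))L^*$. Let $\eta$ and $\gamma$ tend to zero. ∎

### 2.5 Extension to Distinct Parameters

For distinct parameters, $\log k$ can be replaced by a constant. We use the following result of Borwein and Erdélyi (1997, Corollary 3.2). *There is an absolute constant $C_0$ such that every polynomial $\sum_jb_jz^j$ with $|b_0|=1$ and $|b_j|\le1$ has modulus at least $e^{-C_0/\alpha}$ somewhere on each arc of length $\alpha$ of the unit circle.*

Krishnamurthy et al. (2019) gave a multivariate version that depends on the degree. We need one that does not.

**Lemma 11.** *Let $c:\mathbb Z^d\to\{-1,0,1\}$ be nonzero and finitely supported, and let $0<\alpha\le1$. Then $\max_{\|\theta\|_\infty\le\alpha}|\hat c(\theta)|\ge\exp(-O_d(\alpha^{-d}))$.*

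*Proof.* Translate so that the lexicographically first support point is $0$. Let
$$\psi(u)=\prod_j\left(\frac{\sin(\alpha u_j/4)}{\alpha u_j/4}\right)^2,\qquad c'=c\psi.$$
The function $\psi$ is the characteristic function of a distribution on $[-\alpha/2,\alpha/2]^d$. So $\widehat{c'}$ is an average of translates of $\hat c$, and it suffices to find a large value of $\widehat{c'}$ on that cube. Also $\|c'\|_1\le\sum_u\psi(u)=(4\pi/\alpha)^d=:B$.

Let $F_j$ be the transform of $c'$ restricted to $\{u_1=\dots=u_{d-j}=0\}$. Let $\delta_j$ be its maximum modulus on $[-\alpha/2,\alpha/2]^j$. The result of Borwein and Erdélyi gives $\delta_1\ge e^{-C_0/\alpha}$.

In its first variable, $F_{j+1}$ is a polynomial with constant term $F_j$, and it is bounded by $B$ on the circle. Jensen's formula gives
$$\log\delta_j\le\frac\alpha{2\pi}\log\delta_{j+1}+\Big(1-\frac\alpha{2\pi}\Big)\log B.$$
Hence $\log(B/\delta_d)\le(2\pi/\alpha)^{d-1}\log(B/\delta_1)=O_d(\alpha^{-d})$. ∎

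*Proof of Theorem 4.* Let $a\ne a'$ be $\{0,1\}$-valued, and put $c=a-a'$ and $\alpha=s^{-2/(d+2)}$. For $\|\theta\|_\infty\le\alpha$, Lemma 9(a) and Cauchy–Schwarz give
$$|\hat c(\theta)|^2/k^2=\big|\mathbb E_{\mathcal M_a}G_\theta-\mathbb E_{\mathcal M_{a'}}G_\theta\big|^2\le4e^{2ds^2\alpha^2}\|\mathcal M_a-\mathcal M_{a'}\|_{\rm TV}.$$
By Lemma 11, the total variation is at least $\delta=k^{-2}\exp(-O(s^{2d/(d+2)}))$. With $V$ as before, there are at most $|V|^k$ candidates. The minimum distance estimator finds the right one from $O(k\log(2|V|)/\delta^2)$ samples (Devroye and Lugosi, 2001).

For the lower bound, apply Lemma 10 with $H=1$, $\gamma=1/2$ and $\Phi(L)=\frac12\log2$. Then $L=\Theta(s^{2d/(d+2)})$ and $|W^+|=O(s^{2d(d+1)/(d+2)})$. The sets $\{c=1\}$ and $\{c=-1\}$ have equal size. Add the same new points to both until each has $k$ elements. By Cauchy–Schwarz, the resulting mixtures satisfy $\Delta\le\|h_1\|_1+\|h_2\|_1\le s^{O(1)}e^{-L/2}$. ∎

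## 3 Learning Mixtures via Isolation

When $d$ is large, the boxes used in Section 2 contain more than $k$ points, and the sparsity of the mixture matters. For Gaussians we proceed as follows.

- We bound the variance needed to separate one value of a coordinate from the other values.
- We show that among any $k$ grid points, one can be isolated by a cheap product of such tests.
- We match the resulting bound by applying Lemma 7 to a tensor power.

Throughout this section $P_v=\mathcal N(v,s^2I)$ with $s\ge1$, and
$$\beta=\frac{\pi^2s^2}3,\qquad D=\min\Big(d,\ \frac{\log k}{2\log s}\Big).$$

**Theorem 12 (Learning Gaussian mixtures in any dimension).** *For every $\eta>0$ there are $s_0$ and $C$ such that the following hold for all $s\ge s_0$, $k\ge2$ and $d\ge1$.*

*(a) There is an algorithm that recovers every $k$-mixture with probability $2/3$ from*
$$n=O(k^2\log(kds))\,e^{(1+\eta)\beta(D+1)}$$
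*samples. It uses $\mathrm{poly}(n,d)$ real arithmetic operations and evaluations of $\exp$.*

*(b) If $D\ge C\log s$, then $n^*_{\rm dist}(k)\ge e^{(1-\eta)\beta D}$.*

*In particular, if $s\to\infty$, $\log k/\log^2s\to\infty$ and $\log k\le d\le2^k$, then both $n^*(k)$ and $n^*_{\rm dist}(k)$ equal $k^{(\pi^2/6+o(1))s^2/\log s}$.*

For $s<s_0$, part (a) can be applied after adding Gaussian noise to the samples.

### 3.1 Isolating a Component

For $u\in\mathbb Z$ let $f_u$ be the density of $\mathcal N(u,s^2)$. We use the Gram matrix
$$\Gamma(u,v)=\int f_uf_v=\frac{e^{-(u-v)^2/(4s^2)}}{2\sqrt\pi s},\qquad c^\top\Gamma c=\frac1{2\pi}\int_{\mathbb R}|\hat c(\theta)|^2e^{-s^2\theta^2}d\theta. \tag{3}$$

**Lemma 13.** *Let $S\subset\mathbb Z$ have $m$ elements, of which $j$ are smaller than $v\in S$. Put $x=(\Gamma|_S)^{-1}e_v$ and $g=\sum_{u\in S}x_uf_u$. Then $\mathbb E_ug=\mathbf 1[u=v]$ for $u\in S$. For every $u\in\mathbb Z$, with the convention $0\log 0=0$,*
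$$\log\mathbb E_ug^2\le\min\big\{\beta+\pi s+1+2j\log(2js),\ \ \log(200s)+2m\log(2ms)\big\}.$$

*Proof.* The first claim is immediate. Since $f_u\le1$, we have $\mathbb E_ug^2\le\int g^2=((\Gamma|_S)^{-1})_{vv}$. So we must bound $c^\top\Gamma c$ from below over $c\in\mathbb R^S$ with $c_v=1$.

For a set $E\subseteq S\setminus\{v\}$ of size $r$, define
$$b(y)=\prod_{u\in E}\frac{\sin(t_u(y-u))}{\sin(t_u(v-u))},\qquad t_u=\min\Big(\frac1{rs},\frac\pi{2|v-u|}\Big).$$
Then $b(v)=1$ and $b$ vanishes on $E$. Each denominator has modulus at least $1/(2rs)$. Thus $b$ is a combination of exponentials $e^{ity}$ with $|t|\le1/s$, whose coefficients have total modulus at most $(2rs)^r$. For such $t$ we have $e^{-(s|\theta|+1)^2}\le e^{-s^2(\theta+t)^2}$. Minkowski's inequality and (3) now give
$$\mathbb E_\theta\Big[|\widehat{bc}(\theta)|^2e^{-(s|\theta|+1)^2}\Big]\le(2rs)^{2r}\,c^\top\Gamma c.$$

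First let $E$ be the set of elements below $v$. The first nonzero coefficient of $bc$ is then $1$. By Jensen's inequality and Lemma 5, the left side is at least $\exp(-\mathbb E_\theta(s|\theta|+1)^2)=e^{-\beta-\pi s-1}$.

Next let $E=S\setminus\{v\}$. Then $|\widehat{bc}|=1$, and the range $|\theta|\le1/s$ alone contributes at least $e^{-4}/(\pi s)\ge1/(200s)$. ∎

**Lemma 14.** *Let $S\subset\mathbb Z^r$, where $r\le d$ and $1\le|S|\le k$. In polynomial time one can find $p\in S$ and a function $g$ such that $\mathbb E_ug=\mathbf 1[u=p]$ for $u\in S$, and $\log\mathbb E_ug^2\le(1+o(1))\beta D$ for all $u\in\mathbb Z^r$. Here $o(1)$ depends only on $s$.*

*Proof.* Put $J=\lfloor s^2/\log^2s\rfloor$ and start with $S'=S$. While $|S'|>1$, pick a coordinate in which $S'$ takes $m\ge2$ values. Among the $\min(m,J)$ smallest of these values, choose the least frequent. Apply Lemma 13 to separate it from the other $m-1$ values. Then keep in $S'$ only the points having the chosen value.

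Call the bound in Lemma 13 the *cost* of the step, and let $\kappa\ge\min(m,J)$ be the factor by which $|S'|$ shrinks. There are two cases.

- If $m>J$, the first bound gives cost at most $\beta+O(s+J\log s)=(1+o(1))\beta$, and $\log\kappa\ge(2-o(1))\log s$.
- If $m\le J$, the second bound gives cost $O(m\log s)$. Since $m/\log m=O(J/\log s)$, this is $O(J\log m)$.

In both cases the cost is at most $(1+o(1))\beta\min(1,\log\kappa/(2\log s))$. No coordinate is used twice, and the factors $\kappa$ multiply to $|S|$. So the total cost is at most $(1+o(1))\beta D$.

Let $p$ be the surviving point and let $g$ be the product of the tests. Both moments of $g$ factor over coordinates. Under $P_p$ every test has mean one. Under any other point of $S$, the test that eliminated that point has mean zero. ∎

### 3.2 Parameter Learning

*Proof of Theorem 12(a).* Draw a preliminary batch of $O(k\log(kd))$ samples. Let $V_r$ be the set of integers within $s$ of the $r$th coordinate of one of them. With probability $0.9$, every $V_r$ contains the $r$th coordinates of all the means. Condition on such a batch.

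We recover the projection of $a$ to the first $r$ coordinates, for $r=1,\dots,d$ in turn. Suppose the projection to $r-1$ coordinates is known and has support $S$. Apply Lemma 14 repeatedly, removing the isolated point each time. This orders $S$ and gives, for each $p\in S$, a test $g_p$ with mean one at $p$ and mean zero at all later points.

For $y\in V_r$, let $h_y$ be the test from Lemma 13 that separates $y$ from the larger elements of $V_r$. Here $j=0$, so its cost is $(1+o(1))\beta$.

The product $g_ph_y$ has mean one at $(p,y)$ and mean zero at all lexicographically later pairs in $S\times V_r$. Its means at earlier pairs are computable from (3). Its second moment is at most $e^{(1+o(1))\beta(D+1)}$. If we know its mean under $\mathcal M_a$ to within $1/(4k)$, we can subtract the earlier pairs and round to obtain the multiplicity of $(p,y)$.

A run in which every rounding is correct uses a fixed list of at most $dk\max_r|V_r|$ tests. By a union bound, one fresh batch of $n$ samples estimates all of them to the required accuracy with probability $0.9$. On this event, induction shows that the algorithm follows that run. ∎

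### 3.3 A Matching Lower Bound

*Proof of Theorem 12(b).* We prove the bound with $5\eta$ in place of $\eta$, for small $\eta$. Let $m=\lceil s^2\log s\rceil$ and $\rho=\lceil5s^2\rceil$. Put $W=\{1,\dots,m\}$ and $W^+=\{1-2\rho,\dots,m+2\rho\}$. Restrict $\Gamma$ to $W$, and let
$$r=\min\Big(d-1,\ \Big\lfloor\frac{\log(k/2)}{\log|W^+|}\Big\rfloor\Big).$$
Since $\log|W^+|=(2+o(1))\log s$, we have $r\ge(1-\eta)D$ for large $s_0$ and $C$.

**The spectrum.** By (3), the eigenvalues of $\Gamma$ lie in $[e^{-\pi^2s^2},2]$. The Vandermonde determinant gives
$$\det\big(z^{(u-v)^2}\big)_{u,v\in W}=\prod_{j=1}^{m-1}(1-z^{2j})^{m-j}.$$
Taking $z=e^{-1/(4s^2)}$ and using $m/s^2\to\infty$, we get
$$-\frac1m\log\det\Gamma\ge-\sum_{j=1}^{m-1}\Big(1-\frac jm\Big)\log\big(1-e^{-j/(2s^2)}\big)=(1+o(1))\,2s^2\cdot\frac{\pi^2}6\ge(1-\eta)\beta.$$
Here we used $-\int_0^\infty\log(1-e^{-x})\,dx=\pi^2/6$.

Let $\lambda$ be a uniformly random eigenvalue of $\Gamma^{\otimes r}$. Then $-\log\lambda$ is a sum of $r$ independent terms, each with mean at least $(1-\eta)\beta$ and range of length at most $4\beta$. Hoeffding's inequality gives
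$$\Pr[-\log\lambda\le(1-2\eta)\beta r]\le e^{-\eta^2r/8}.$$
With $K=m^r$ and $t=e^{(1-3\eta)\beta r}$, it follows that
$$\frac1K\log\det(I+3t\Gamma^{\otimes r})\le e^{-\eta^2r/8}\,O(\beta r)+3e^{-\eta\beta r}\le0.1,$$
provided $C$ and $s_0$ are large. Lemma 7 with $H=1$ gives a nonzero $c\in\{-1,0,1\}^{W^r}$ with sum zero and $c^\top\Gamma^{\otimes r}c\le4K^2/t$.

**The background.** Let $b=\sum_{u\in W^+}f_u$, and put $\Gamma'(u,v)=\int f_uf_v/b$ for $u,v\in W$. On $[1-\rho,m+\rho]$ we have $b\ge1/5$, because at least $s$ points of $W^+$ lie within distance $s$. Outside this interval we use the Cauchy–Schwarz bound $(\sum_ux_uf_u)^2/b\le\sum_ux_u^2f_u$. Hence
$$\Gamma'\preceq5\Gamma+2e^{-\rho^2/(2s^2)}I\preceq7\Gamma,$$
and so $\Gamma'^{\otimes r}\preceq7^r\Gamma^{\otimes r}$.

**The mixtures.** We use the first $r+1$ coordinates and set the other coordinates of every mean to zero. The first mixture has means at $\{c=1\}\times\{0\}$, and the second has means at $\{c=-1\}\times\{0\}$. Give both the means $(W^+)^r\times\{1\}$. Since $k\ge2|W^+|^r$, we can complete both to $k$ distinct means using the same points of $\mathbb Z^r\times\{2\}$.

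Since $\int f_0^2/f_1=e^{1/s^2}\le e$, these mixtures satisfy
$$\Delta\le e\cdot c^\top\Gamma'^{\otimes r}c\le4e\,7^rm^{2r}/t\le\tfrac19e^{-(1-4\eta)\beta r}.$$
By (2), $n^*_{\rm dist}(k)\ge e^{(1-5\eta)\beta D}$. ∎

## 4 Omitted Proofs

### 4.1 Proof of Corollary 2

Let $t\ge1$, $0\le x\le t$ and $0<\eta\le1$. By the mean value theorem,
$$(1+x)^{1+\eta}\le1+(1+\eta)x(1+x)^\eta\le1+4t^\eta x.$$
Taking $x=tw$ gives $\mathcal C_w(4t^{1+\eta})\ge(1+\eta)\mathcal C_w(t)$. Hence, for $q\ge2$,
$$T(q^{1+\eta})\le4T(q)^{1+\eta}. \tag{4}$$

Next, $w(\theta)\ge|\mathbb Ee^{i\theta\cdot Z}|^2\ge1/4$ for $\|\theta\|_\infty\le1/(4sd)$, because $\mathbb E\|Z\|_\infty\le2s$. It follows that $\log T(q)=O(s^d\log q)$. For $2\le q\le k$, the radii in Theorem 1 are therefore $O(s^{d+1}\log k)$, and $\Lambda=k^{o(1)}$.

Apply Theorem 1 with $q=k^{1/(1+\eta)}$. By (4) and $T(k)\ge k^2-1$, both of its bounds are $T(k)^{1\pm O(\eta)\pm o(1)}$. Let $\eta\to0$. ∎

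### 4.2 Calculations for logistic noise

Let $Z$ be logistic with scale $s$ and density $f$, so that its characteristic function is $\phi(\theta)=\pi s\theta/\sinh(\pi s\theta)$. Since $f$ is unimodal, $\sum_uf(y+u)\ge1-\max f\ge1/2$. Parseval's identity then gives
$$|\phi(\theta)|^2\le w(\theta)\le2\sum_{j\in\mathbb Z}|\phi(\theta+2\pi j)|^2.$$
Thus $\log w(\theta)=-2\pi s|\theta|+O(\log s)$ on $[-\pi,\pi]$. For $\log s\ll L\ll s$ we get $\mathcal C_w(e^L)=(1+o(1))L^2/(8\pi^2s)$. By Corollary 2, $\log n^*(k)=(1+o(1))\pi\sqrt{8s\log k}$ when $\log s\ll\log k\ll s$.

### 4.3 Proof of Lemma 9

For Gaussians take $G_\theta(x)=e^{i\theta x+s^2\theta^2/2}$. All four claims then follow from the explicit density and characteristic function. For a sum family we take the claims in turn.

(a) The function $\kappa(z)=\log\mathbb Ee^{z\xi}=\mu z+\tau^2z^2/2+O(|z|^3)$ is analytic and invertible near $0$. Let $z(\theta)=\kappa^{-1}(i\theta)$ and $G_\theta(x)=e^{z(\theta)x}$. Then $\mathbb E_vG_\theta=e^{i\theta v}$. Moreover
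$$z(\theta)=\frac{i\theta}\mu+\frac{\tau^2\theta^2}{2\mu^3}+O(|\theta|^3).$$
Hence $\log\mathbb E_v|G_\theta|^2=v\,\kappa(2\operatorname{Re}z(\theta))=v(\tau^2\theta^2/\mu^2+O(|\theta|^3))$. For $v\le N$ and small $\theta_0$, this is at most $(1+\eta)s^2\theta^2$.

(b) This is Bernstein's inequality.

(c) The local limit theorem states that
$$\sup_x\Big|\tau\sqrt v\,f_v(x)-(2\pi)^{-1/2}e^{-(x-\mu v)^2/(2\tau^2v)}\Big|\to0\qquad\text{as } v\to\infty.$$
It holds for integer variables of span one, and for variables whose characteristic function has an integrable power (Feller, 1971, Section XV.5). The claim follows.

(d) Let $\phi$ be the characteristic function of $\xi$, so that $\phi_v=\phi^v$. The first claim follows from $\log|\phi(\theta)|^2=-\tau^2\theta^2+O(|\theta|^3)$. On the remaining frequencies, $|\phi|$ is bounded by a constant less than one. For some fixed $q$, the sum of $|\phi|^q$ over these frequencies is $O(\ell)$. This holds by polynomial decay or, in the integer-valued case, because there are at most $\ell$ frequencies. Writing $|\phi|^{2v}=|\phi|^q|\phi|^{2v-q}$ gives the second claim. ∎
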